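# Active set identification independent of the Hessian spectrum for ℓ₁-regularized problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the cost of identifying the zero components of a minimizer of $f_0+\lambda\|\cdot\|_1$ on $\mathbb R^n$, where $f_0$ is convex, bounded below and has a Lipschitz gradient. Suppose that at most $s$ components of the gradient at the solution exceed $(1-\delta)\lambda$ in modulus. We give a deterministic working set method that returns an exact solution in $O(s\delta^{-2}\log^3(n/\delta))$ iterations, with a working set of the same order. This bound involves no eigenvalue, no incoherence constant and no magnitude of the data.

Each iteration performs a scalar search whose length is logarithmic in $1/\delta$ and doubly logarithmic in the data. For quadratic $f_0$, each trial costs one diagonally shifted linear system with several right-hand sides, and one ℓ₁ problem on the working set.

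Without any assumption on the gradient at the solution, and for $f_0\ge0$, the same iterations match the objective value of every $s$-sparse vector up to a factor $1+\delta$. The identification result extends to sums of norms, such as Total Variation. Finally, for $\delta=1/2$ and $n$ polynomially large in $s$, every deterministic method based on such linear systems needs at least $s-1$ of them.

## 1. Introduction

We consider the problem

$$\min_{x\in\mathbb R^n} f(x)\equiv f_0(x)+\lambda\|x\|_1, \tag{1}$$

where $f_0$ is convex and differentiable and $\lambda>0$. The main example, common in sparse regression and image restoration, is

$$f_0(x)=\tfrac12x^TAx-b^Tx, \tag{2}$$

with $A$ symmetric positive semidefinite. Problem (1) is often solved by the proximal gradient scheme

$$y^{(k)}=\operatorname{prox}_{\alpha_k\lambda\|\cdot\|_1}\big(x^{(k)}-\alpha_k\nabla f_0(x^{(k)})\big),\qquad x^{(k+1)}=x^{(k)}+\nu_k(y^{(k)}-x^{(k)}), \tag{3}$$

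with $\alpha_k\in(0,\alpha_{\max}]$ and $\nu_k\in(0,1]$.

Crisci, Rebegoldi, Toraldo and Viola [6] analyzed the Barzilai-Borwein steplengths [2] in (3). Let $\mathcal I_k$ collect the nonzero components of $x^{(k)}$ and its zero components that violate optimality. They designed a rule that depends only on the *reduced Hessian* $A_{\mathcal I_k\mathcal I_k}$, and observed that its benefit appears as the optimal zero components are identified. Once identification is complete, only a small problem is left. This raises the question addressed here: *can the cost of identification itself be bounded by the size of the reduced problem, whatever the full Hessian is?*

To measure that size, fix a solution $x^*$ and, for $\delta\in(0,1]$, set

$$\mathcal E_\delta=\{i:\ |\nabla_if_0(x^*)|>(1-\delta)\lambda\}. \tag{4}$$

This set contains the support of $x^*$, and equals it when strict complementarity holds with relative margin $\delta$. Under the usual conditions for support recovery in regression, it is contained with high probability in the true support, for a constant $\delta$ [19].

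The available bounds depend on more than $\sharp\mathcal E_\delta$ and $\delta$.

- For (3), the active set complexity bound of [18] is proportional to the condition number of the full problem.
- Homotopy methods are fast under incoherence or restricted eigenvalue conditions [8, 20], but the regularization path can have exponentially many pieces [14].
- Working set methods such as [10, 15] are very effective in practice, but their guarantees depend on the data.
- Interior point methods avoid polynomial dependence on the conditioning, at the price of $O(\sqrt n)$ linear systems per digit of accuracy [16]. For linear programs, $n$ can be replaced by the rank, up to logarithms [12].
- Clarkson's method [5] takes $O(d\log n)$ expected iterations, but $d$ must bound the support size of *all* restricted problems. For (2), $d$ can be of order $n$ even when $x^*$ is sparse.
- For iteratively reweighted least squares [7], the global bounds in [9, 11] are polynomial in $n$.

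In this paper we show that $s\geq\sharp\mathcal E_\delta$, $\delta$ and $\log n$ suffice. Our method keeps the ℓ₁ penalty on a small working set. The other components are not fixed at zero, but receive quadratic penalties whose weights are updated multiplicatively.

1. If $f_0$ is convex, bounded below and has a Lipschitz gradient, the method stops at an exact solution after $O(s\delta^{-2}\log^3(n/\delta))$ iterations (Theorem 4.1). It does not need to know $s$.
2. If moreover $f_0\ge0$, then with no assumption on $\mathcal E_\delta$ the same number of iterations gives $f(x)\le(1+\delta)f(\bar x)$ for every $s$-sparse $\bar x$ (Theorem 4.2).
3. No choice of the parameters in (3) admits such an identification bound (Proposition 3.1).
4. For $\delta=1/2$ and polynomially large $n$, the dependence on $s$ is optimal up to logarithms among deterministic methods based on diagonally weighted linear systems (Theorem 5.1).

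We know of no earlier bound of this kind for a method whose subproblems reduce to linear algebra and small convex programs. The method is not a first-order one, since it solves linear systems of order up to $n$. Its iteration count improves on the interior point count when $s/\delta^2$ is small compared with $\sqrt n$.

Several ingredients come from earlier work. Reweighting violated constraints to find a small optimal basis is due to Clarkson [5]. The logarithmic potential is standard for multiplicative weights [1]. Combining these weights with least squares, and treating very large violations separately, follows Christiano et al. [4]. Our phase lengths follow the universal restart idea of [13]. The new point is that every unproductive iteration can be charged to the few indices in $\mathcal E_\delta$, which removes the polynomial dependence on $n$.

Section 2 introduces the subproblems, and Section 3 shows the limits of steplength selection. Section 4 presents and analyzes the method. Section 5 proves the lower bound, and Section 6 concludes.

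## 2. Preliminaries

We take $n\ge2$, write $\log$ for the natural logarithm and $e_i$ for the coordinate vectors. Except in Section 4.3, we make the following assumption.

**Assumption 2.1.** *The function $f_0$ is convex and bounded below, and $\nabla f_0$ is Lipschitz continuous with constant $L>0$.*

Set $u(x)=-\nabla f_0(x)/\lambda$. A point $x$ solves (1) if and only if $u_i(x)\in\partial|\cdot|(x_i)$ for all $i$. We write $u^*=u(x^*)$. By the Baillon-Haddad theorem [3],

$$\frac\lambda L\|u(x)-u(x')\|^2\le (x-x')^T\big(u(x')-u(x)\big)\qquad\forall\,x,x'\in\mathbb R^n. \tag{5}$$

Let $\mathcal W$ be a set of indices, called the *working set*, and let $\mathcal J$ be its complement. Given weights $q_i>0$, $i\in\mathcal J$, define

$$\langle v,w\rangle_q=\sum_{i\in\mathcal J}q_iv_iw_i,\qquad \|v\|_q^2=\langle v,v\rangle_q .$$

For $t>0$, consider

$$\min_{x\in\mathbb R^n}\ f_0(x)+\lambda\sum_{i\in\mathcal W}|x_i|+\lambda\sum_{i\in\mathcal J}\frac{x_i^2}{2tq_i}. \tag{$P_t$}$$

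Problem $(P_0)$ is (1) with the constraint $x_{\mathcal J}=0$. All these problems are coercive. For every $t\geq0$, a solution $x$ and the vector $u=u(x)$ satisfy

$$u_i\in\partial|\cdot|(x_i)\quad(i\in\mathcal W),\qquad x_i=tq_iu_i\quad(i\in\mathcal J). \tag{6}$$

From now on, $\theta=\delta/8$ and the weights satisfy $\sum_{i\in\mathcal J}q_i\le1+\theta$.

**Definition 2.1.** *A pair $(t,x)$, with $t\ge0$ and $x$ solving $(P_t)$, is* admissible *if*

$$\|u(x)\|_q\le1-2\theta,\qquad\text{and either } t=0\ \text{ or }\ \|u(x)\|_q\ge1-3\theta. \tag{7}$$

**Lemma 2.1.** *Let $\chi=3+L\,(f_0(0)-\inf f_0)/\lambda^2$. An admissible pair can be found by solving $(P_t)$ for $O(\log(2/\delta)+\log\log\chi)$ values of $t$.*

*Proof.* See the Appendix. □

The next lemma is the only place in the iteration count where $f_0$ enters. By (7), the weighted mean of $|u_i|$ over $\mathcal J$ is below one. The lemma gives two situations in which its mean over the missing components of a target vector is at least one.

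**Lemma 2.2.** *Let $(t,x)$ be admissible and $u=u(x)$. The inequality*

$$\sum_{i\in\mathcal J}|\bar x_i|\,|u_i|\ \ge\ \sum_{i\in\mathcal J}|\bar x_i|\tag{8}$$

*holds in each of the following cases:*

*(i) $\bar x=x^*$ and $\sum_{i\in\mathcal J\cap\mathcal E_\delta}q_i\le\theta$;*

*(ii) $\bar x$ is any vector with $f(\bar x)\le f_0(x)+(1-4\theta)\lambda\|x\|_1$.*

*Proof.* (i) Since $|u_i^*|\le1$ and $(1-\delta)^2\le1-8\theta$,

$$\|u^*\|_q^2\le\theta+(1+\theta)(1-8\theta)\le1-6\theta\le(1-3\theta)^2 .$$

Hence (6) and (7) give

$$\sum_{i\in\mathcal J}x_i(u_i^*-u_i)\le t\|u\|_q\big(\|u^*\|_q-\|u\|_q\big)\le0 .$$

By (5), $\sum_i(x_i-x_i^*)(u_i^*-u_i)\ge0$. The terms with $i\in\mathcal W$ are nonpositive, because $\partial|\cdot|$ is monotone. Therefore $\sum_{i\in\mathcal J}x_i^*(u_i-u_i^*)\ge0$. As $x_i^*u_i^*=|x_i^*|$, (8) follows.

(ii) The Cauchy-Schwarz inequality gives $\|x_{\mathcal J}\|_1\le t\|u\|_q\sqrt{1+\theta}$. Since $(1-3\theta)/\sqrt{1+\theta}\ge1-4\theta$, we get

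$$u^Tx=\|x_{\mathcal W}\|_1+t\|u\|_q^2\ge(1-4\theta)\|x\|_1 .$$

Convexity and the hypothesis then yield

$$\lambda u^T\bar x\ge f_0(x)-f_0(\bar x)+\lambda u^Tx\ge\lambda\|\bar x\|_1 .$$

Since $|u_i|\le1$ on $\mathcal W$, (8) follows. □

## 3. Steplength rules and identification

We first show that, even when the final reduced Hessian has order one and the margin is as large as possible, no steplength rule makes (3) identify quickly. The proof adapts the classical Chebyshev lower bound [17].

**Proposition 3.1.** *Let $n\ge2$, $\kappa>1$ and $\alpha_{\max}>0$. There is a problem (1)-(2), with the spectrum of $A$ in $[1,\kappa]$, $x^*=e_1$ and $\mathcal E_1=\{1\}$, such that every sequence (3) started at $x^{(0)}=0$ satisfies*

$$\mathcal I_k\not\subseteq\{1\},\qquad \|x^{(k)}-x^*\|\ge\frac12\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{n-1},\qquad k=0,\dots,n-1 .$$

*Proof.* Let $\gamma_1,\dots,\gamma_n$ be the extremal points of the Chebyshev polynomial of degree $n-1$ on $[1,\kappa]$. Let $\ell_j$ be their Lagrange polynomials and put $\Lambda=\sum_j|\ell_j(0)|$. The numbers $\ell_j(0)$ alternate in sign, so $\Lambda$ is the modulus of that Chebyshev polynomial at zero. Thus

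$$\Lambda\le\big((\sqrt\kappa+1)/(\sqrt\kappa-1)\big)^{n-1}.$$

Choose $A$ with eigenvalues $\gamma_j$ and orthonormal eigenvectors whose first components are $(|\ell_j(0)|/\Lambda)^{1/2}$. If a polynomial $Q$ has degree less than $n$ and $Q(0)=1$, then

$$1=\sum_j\ell_j(0)Q(\gamma_j)\le\Lambda\|Q(A)e_1\| .$$

Set $b=Ae_1+\lambda e_1$, so that $x^*=u^*=e_1$. For some $v^{(k)}\in[-1,1]^n$, iteration (3) reads

$$x^{(k+1)}-e_1=(I-\nu_k\alpha_kA)(x^{(k)}-e_1)+\nu_k\alpha_k\lambda\,(e_1-v^{(k)}).$$

For $k<n$, it follows that $x^{(k)}-e_1=-Q_k(A)e_1+O(\lambda)$, with $Q_k$ as above, uniformly in the steplengths. For small $\lambda$, therefore, $\|x^{(k)}-e_1\|\ge1/(2\Lambda)$.

If $\mathcal I_k\subseteq\{1\}$, then $x^{(k)}=\xi e_1$ and $|\xi-1|\,|A_{i1}|\le\lambda$ for all $i\ne1$. Since $e_1$ is not an eigenvector of $A$, this is impossible for small $\lambda$. □

## 4. A reweighted working set method

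The method is stated in Algorithm 1. The weights $p_i$ grow on components with a large gradient. The counters $c_i$ record the total weight that each component has received, and decide when it enters the working set.

---

**Algorithm 1** Reweighted working set method

Choose $\delta\in(0,1]$. Set $\theta=\delta/8$, $K_0=\lceil100\,\theta^{-2}\log n\rceil$, $\mathcal W=\emptyset$, $\mathcal J=\{1,\dots,n\}$, and $c_i=0$ for all $i$.

For each *phase* $j=1,2,\dots$, let $\sigma_j$ be the largest power of two dividing $j$. Set $h=\theta/(16\sigma_j)$ and $p_i=1/n$ for $i\in\mathcal J$. Then repeat the following *iteration* $\sigma_jK_0$ times.

- **STEP 1** Compute a solution $y$ of $(P_0)$. If $|u_i(y)|\le1$ for all $i\in\mathcal J$, return $y$.
- **STEP 2** Set $q_i=p_i+\theta/n$ for $i\in\mathcal J$. Find an admissible pair $(t,x)$ and set $u=u(x)$.
- **STEP 3** For $i\in\mathcal J$, set $c_i\leftarrow c_i+q_i$ and
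$$p_i\leftarrow p_i\exp\big(\min\{1,h|u_i|\}-h(1-\theta)\big). \tag{9}$$
- **STEP 4** Move every $i\in\mathcal J$ with $c_i\ge1$ to $\mathcal W$.

---

For an integer $1\le s\le n$, define

$$m=\lceil s\,(14+3\log_2(n/\theta))\rceil,\qquad N=K_0\sum_{j=1}^m\sigma_j .$$

Thus $N$ is the number of iterations in the first $m$ phases. Each value taken by $\sigma_j$ contributes at most $m$ to the sum, so

$$N\le K_0\,m\,(1+\log_2m)=O\big(s\,\delta^{-2}\log^3(n/\delta)\big), \tag{10}$$

with an absolute constant.

**Theorem 4.1.** *Suppose that Assumption 2.1 holds and $\sharp\mathcal E_\delta\le s$. Then Algorithm 1 returns an exact solution of (1) after at most $N$ complete iterations. Its working set never has more than $9N/8$ elements.*

**Theorem 4.2.** *Suppose that Assumption 2.1 holds, and let $\bar x$ be any vector with at most $s$ nonzero components. Then one of the points computed at Steps 1-2 of the first $N+1$ iterations satisfies*

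$$f_0(x)+(1-\delta/2)\lambda\|x\|_1\le f(\bar x). \tag{11}$$

*If $f_0\ge0$, this point satisfies $f(x)\le(1+\delta)f(\bar x)$.*

### 4.1. Convergence analysis

**Lemma 4.1.** *Throughout Algorithm 1, $\sum_{i\in\mathcal J}p_i\le1$, and hence $\sum_{i\in\mathcal J}q_i\le1+\theta$. At Step 2, $|u_i|\le\sqrt{n/\theta}$ for all $i\in\mathcal J$.*

*Proof.* The first inequality holds at the start of each phase, and is preserved by Step 4. Assume it before Step 3. We have $e^y\le1+y+y^2$ on $[0,1]$ and $h\le\theta$. Hence, by the Cauchy-Schwarz inequality and (7),

$$\sum_{i\in\mathcal J}p_ie^{\min\{1,h|u_i|\}}\le1+h\|u\|_q+h^2\|u\|_q^2\le1+h(1-\theta)\le e^{h(1-\theta)} .$$

So the inequality also holds after (9). The last claim follows from $q_iu_i^2\le1$ and $q_i\ge\theta/n$. □

Fix a vector $\bar x$ with at most $s$ nonzero components. Call an iteration *regular* if (8) holds at Step 2, and *irregular* otherwise. Let $X_j$ be the value of $\sum_{i\in\mathcal J}|\bar x_i|$ at the start of phase $j$. The sequence $X_j$ is nonincreasing. Finally, put

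$$\omega=\tfrac18(\theta/n)^{3/2}.$$

**Lemma 4.2.** *Consider a completed phase $j$ with $X_j>0$. Let $\mathcal G$ be the set of indices that belong to $\mathcal J$ at its start and satisfy $|\bar x_i|\ge\omega X_j$. If $\sharp\mathcal G\le\sigma_j$, then either $X_{j+1}\le X_j/2$, or the phase contains more than $4\sigma_j/\theta$ irregular iterations.*

*Proof.* Write $X=X_j$, $\sigma=\sigma_j$ and $K=\sigma K_0$, and suppose that both conclusions fail. Since $n\ge2$, we have $4\sigma/\theta\le\theta K/16$. So at most $\theta K/16$ iterations are irregular.

Consider the two potentials

$$\Psi=\sum_{i\in\mathcal G\cap\mathcal J}\log\frac1{p_i},\qquad \Phi=\sum_{i\in\mathcal G\cap\mathcal J}|\bar x_i|\log\frac1{p_i}.$$

Their terms are nonnegative by Lemma 4.1, so Step 4 cannot increase them. At the start of the phase, $\Psi\le\sigma\log n$ and $\Phi\le X\log n$.

Call an iteration *truncated* if $h|u_i|>1$ for some $i\in\mathcal G\cap\mathcal J$. By (9), an iteration changes $\Psi$ by at most $\sigma h=\theta/16$, and a truncated one changes it by at most $\theta/16-1$. Since $\Psi\ge0$, the number of truncated iterations is at most

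$$\sigma\log n+\theta K/16\le\theta K/8 .$$

Thus at most $3\theta K/16\le K/32$ iterations are irregular or truncated. Each of them increases $\Phi$ by at most $hX$.

Now take a regular iteration that is not truncated. Let $X'>X/2$ be the current value of $\sum_{i\in\mathcal J}|\bar x_i|$. By Lemma 4.1,

$$\sum_{i\in\mathcal J\setminus\mathcal G}|\bar x_i|\,|u_i|\le n\,\omega X\sqrt{n/\theta}=\theta X/8 .$$

Together with (8) and (9), this shows that $\Phi$ changes by at most

$$h(1-\theta)X'-h\big(X'-\theta X/8\big)\le-\tfrac38h\theta X .$$

Since $h\theta K=\theta^2K_0/16\ge\frac{25}4\log n$, at the end of the phase we obtain

$$0\le\Phi\le X\log n+h\theta KX\Big(\frac3{16}-\frac38\cdot\frac{31}{32}\Big)\le X\log n\,\Big(1-\frac{25}4\cdot\frac{45}{256}\Big)<0,$$

a contradiction. □

The components of $\bar x$ may have arbitrarily different magnitudes. The next result shows that the varying phase lengths remove all dependence on them.

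**Proposition 4.1.** *Suppose that Algorithm 1 completes its first $m$ phases, and that they contain at most $3s/\theta$ irregular iterations. Then $X_{m+1}=0$, that is, $\mathcal W$ contains the support of $\bar x$.*

*Proof.* Suppose that $X_{m+1}>0$. We split the phases into consecutive blocks. If a block starts with phase $j$, let

$$g=\sharp\{i:\ \omega X_j/2\le|\bar x_i|\le X_j\}.$$

The largest component of $\bar x_{\mathcal J}$ has modulus at least $X_j/n$, so $1\le g\le s$. Let $\sigma<2g$ be the smallest power of two with $\sigma\ge g$. The block ends with the first multiple $j'\ge j$ of $\sigma$. It has at most $\sigma$ phases, and $\sigma_{j'}\ge\sigma$.

Consider a block with $j'\le m$, and call it *successful* if $X_{j'+1}\le X_j/2$.

If the block is not successful, then $X_{j'}>X_j/2$. The set $\mathcal G$ of phase $j'$ therefore has at most $g\le\sigma_{j'}$ elements. Also $X_{j'+1}>X_{j'}/2$. By Lemma 4.2, the block contains more than $4\sigma/\theta$ irregular iterations. Hence the unsuccessful blocks contain at most $s$ phases in total.

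From one successful block to the next, the starting value $X_j$ is at least halved. An index $i$ is counted in $g$ only when $|\bar x_i|\le X_j\le2|\bar x_i|/\omega$. So it is counted in at most $2+\log_2(1/\omega)$ successful blocks. These blocks therefore contain at most $2s(2+\log_2(1/\omega))$ phases.

A final incomplete block has fewer than $2s$ phases. Adding up,

$$m\le s\big(7+2\log_2(1/\omega)\big)=s\big(13+3\log_2(n/\theta)\big),$$

which contradicts the definition of $m$. □

*Proof of Theorem 4.1.* A point returned at Step 1 satisfies the optimality conditions of (1).

Suppose that $N$ iterations are completed, and take $\bar x=x^*$. By Lemma 2.2(i), each irregular iteration increases $\sum_{i\in\mathcal E_\delta}c_i$ by more than $\theta$. A counter is increased only while it is below one, and then by at most $1+\theta$. So this sum never exceeds $3s$, and at most $3s/\theta$ iterations are irregular.

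By Proposition 4.1, $x^*$ is now feasible for $(P_0)$. Every solution of $(P_0)$ then solves (1), and the next Step 1 returns it.

Finally, $\sharp\mathcal W\le\sum_ic_i\le(1+\theta)N\le9N/8$. □

*Proof of Theorem 4.2.* If the algorithm stops within $N$ iterations, it returns a minimizer of $f$, which satisfies (11).

Otherwise, suppose that no point computed at Step 2 of these iterations satisfies (11). Since $4\theta=\delta/2$, all of them are regular by Lemma 2.2(ii). By Proposition 4.1, $\bar x$ is then feasible for $(P_0)$. The next Step 1 gives $y$ with $f(y)\le f(\bar x)$, which implies (11).

If $f_0\ge0$, the left-hand side of (11) is at least $(1-\delta/2)f(x)$, and $(1-\delta/2)^{-1}\le1+\delta$. □

**Remark 4.1.** The test at Step 1 is valid for every $\delta$, so the margin need not be known. One can run copies of the algorithm with $\delta=2^{-l}$, $l=1,2,\dots$, giving copy $l$ a share of the iterations proportional to $l^{-2}$. This achieves the iteration bound of Theorem 4.1 for all $\delta$ simultaneously, up to a factor $O(\log^2(2/\delta))$.

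### 4.2. The quadratic case

Let $f_0$ be given by (2), let $t>0$, and put $M=A_{\mathcal J\mathcal J}+\operatorname{diag}(\lambda/(tq_i))$. This matrix is positive definite even if $A$ is singular. Minimizing over $x_{\mathcal J}$ in $(P_t)$ gives

$$x_{\mathcal J}=M^{-1}(b_{\mathcal J}-A_{\mathcal J\mathcal W}\,x_{\mathcal W}).$$

What remains is an ℓ₁-regularized quadratic problem in $\sharp\mathcal W$ variables, with Hessian

$$A_{\mathcal W\mathcal W}-A_{\mathcal W\mathcal J}M^{-1}A_{\mathcal J\mathcal W}. \tag{12}$$

For $t=0$, the Hessian is the usual reduced Hessian $A_{\mathcal W\mathcal W}$. Combining Theorem 4.1 with Lemma 2.1 gives the total cost.

**Corollary 4.1.** *Let $f_0$ be a quadratic (2) that is bounded below, and let $\sharp\mathcal E_\delta\le s$. Then (1) is solved exactly by*

$$O\big(N\,(\log(2/\delta)+\log\log\chi)\big)$$

*subproblems, with $N$ as in (10). Each requires at most one linear system with $O(N)$ right-hand sides, and one ℓ₁-regularized quadratic problem in $O(N)$ variables.*

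For example, if $A$ has fixed bandwidth, each right-hand side costs $O(n)$ operations. For fixed $s$ and $\delta$, the work outside the small problems is then linear in $n$, up to logarithmic factors and the factor $\log\log\chi$.

### 4.3. More general regularizers

The argument does not use separability in $x$. Consider

$$\min_{x\in\mathbb R^d}\ f(x)\equiv f_0(x)+\lambda\sum_{i=1}^n\|B_ix\|, \tag{13}$$

where the $B_i$ are arbitrary matrices. This covers group sparsity and Total Variation. When $f_0$ is the indicator function of an affine set, it also covers basis pursuit.

Modify Algorithm 1 as follows. Omit Step 1. At Step 2, minimize

$$f_0(x)+\lambda\sum_{i\in\mathcal W}\|B_ix\|+(1-2\theta)\lambda\Big(\sum_{i\in\mathcal J}\|B_ix\|^2/q_i\Big)^{1/2}, \tag{14}$$

and take the associated multipliers $u_i$, which satisfy $-\lambda\sum_iB_i^Tu_i\in\partial f_0(x)$. At Step 3, replace $|u_i|$ by $\|u_i\|$.

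**Theorem 4.3.** *Let $f_0$ be proper, convex, lower semicontinuous and bounded below, and let $f$ in (13) be coercive. Let $x^*$ be a solution, with multipliers $u_i^*\in\partial\|\cdot\|(B_ix^*)$ such that $-\lambda\sum_iB_i^Tu_i^*\in\partial f_0(x^*)$. Suppose that $\|u_i^*\|>1-\delta$ for at most $s$ indices.*

*Then, after $N$ iterations of the modified algorithm, $\mathcal W$ has at most $9N/8$ elements and contains every $i$ with $B_ix^*\ne0$.*

*Proof.* By the Cauchy-Schwarz inequality, (14) is at least $(f(x)+\inf f_0)/2$, so it has a minimizer $x$. Let $R$ be the square root in (14) at this point, and put $t=R/(1-2\theta)$.

The norms are finite everywhere, so the subdifferential sum rule applies. It gives multipliers with

$$u_i\in\partial\|\cdot\|(B_ix)\quad(i\in\mathcal W),\qquad B_ix=tq_iu_i\quad(i\in\mathcal J),\qquad \sum_{i\in\mathcal J}q_i\|u_i\|^2\le(1-2\theta)^2,$$

where the last relation is an equality if $t>0$. These are the analogues of (6) and (7).

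Monotonicity of $\partial f_0$ gives $\sum_i(B_ix-B_ix^*)^T(u_i^*-u_i)\ge0$. The proof of Lemma 2.2(i) therefore applies, with $\|B_ix^*\|$ and $\|u_i\|$ in place of $|x_i^*|$ and $|u_i|$. Lemmas 4.1 and 4.2, Proposition 4.1 and the counter argument use only these nonnegative numbers, so they apply unchanged. □

## 5. A lower bound on the number of linear systems

For positive definite $A$ and $\lambda=0$, one linear system solves (1)-(2). One might hope that, with a constant margin, a few systems would also suffice for $\lambda>0$. We show that the factor $s$ is necessary.

Consider a deterministic method that knows $b$ and $\lambda$, and accesses a positive definite matrix $A$ in *rounds*. In each round it chooses $V\in\mathbb R^{n\times r}$ and nonnegative diagonal matrices $C,D$ with $C+D$ nonsingular. It receives

$$Z=(CA+D)^{-1}V\qquad\text{and}\qquad AZ. \tag{15}$$

The inverse exists: $(CA+D)x=0$ implies $x_i(Ax)_i\le0$ for all $i$, and hence $x=0$. All other computation is unrestricted. At the end, the method outputs a set of at most $r$ indices.

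Products with $A$, solves with any reduced Hessian, and the diagonally shifted systems of interior point methods all have the form (15). So does the elimination leading to (12).

**Theorem 5.1.** *Let $s\ge2$, $r\ge1$ and $n\ge260\,rs^4$, and set $\lambda=1$. There is $b\in\mathbb R^n$ with the following property. For every deterministic method using at most $s-2$ rounds (15), there is a positive definite $A$, with condition number $O(s^2)$, such that:*

*(i) $\mathcal E_{1/2}$ is the support of $x^*$ and has $s$ elements;*

*(ii) the output of the method does not contain this support.*

We build $A$ in response to the queries, in the manner of [17], using the following lemma.

**Lemma 5.1.** *Let $\eta\in(0,1]$, $d\ge1$ and $\ell\ge d+2d/\eta^2$. Let $H$ be a nonnegative diagonal matrix of order $2\ell$, and let $U\subseteq\mathbb R^{2\ell}$ be a subspace of dimension at most $d$. Then there are an index $i$ and vectors $a,z\in U^\perp$ such that*

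$$a_i=z_i=1,\qquad |a_l|,|z_l|\le\eta\quad(l\ne i),\qquad\|a\|,\|z\|\le2,\qquad a^THz=0 .$$

*Proof.* See the Appendix. □

*Proof of Theorem 5.1.* Put

$$T=s-1,\qquad \eta=\frac1{8T},\qquad \epsilon=\frac1{1+2T^2},\qquad d=rT,\qquad \ell=d(1+128T^2).$$

Reserve one coordinate $i_0$ and $T$ disjoint blocks of $2\ell$ further coordinates. The assumption on $n$ allows this.

Define $\xi_T=1$, $\varphi_{T+1}=0$ and, for $j=T,\dots,1$,

$$\varphi_j=\varphi_{j+1}+1+\epsilon\xi_j,\qquad \xi_{j-1}=\xi_j+\varphi_j .$$

Backward induction gives $1\le\xi_j\le1+2T(T-j)$ and $0\le\varphi_j\le2(T-j+1)$. Set

$$b=(\varphi_1+1+\epsilon\xi_0)\,e_{i_0}.$$

This vector does not depend on the method.

*Construction.* Let $a_0=e_{i_0}$. We choose vectors $a_j,z_j$ supported on block $j$, with a distinguished index $i_j$, and put

$$v_j=a_{j-1}-z_j,\qquad A_j=\epsilon I+\sum_{l=1}^jv_lv_l^T .$$

We may assume that the method uses exactly $T-1$ rounds. Given its query $(C,D,V)$ in round $j$, set

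$$Y=(\epsilon C+D)^{-1}V,\qquad H=(\epsilon C+D)^{-1}C .$$

Apply Lemma 5.1 on block $j$ with the restriction of $H$. The subspace $U$ is spanned by the restrictions of the columns of $Y$ and of the earlier answers $Z_1,\dots,Z_{j-1}$. This gives $i_j,a_j,z_j$. Answer with $Z_j=(CA_j+D)^{-1}V$ and $A_jZ_j$.

When the method has produced its output, apply Lemma 5.1 on block $T$ with $H=0$. Now $U$ is spanned by the restrictions of the columns of $Z_1,\dots,Z_{T-1}$ and of the coordinate vectors indexed by the output. Since $z_T\in U^\perp$ and $(z_T)_{i_T}=1$, the index $i_T$ is not in the output. Set $A=A_T$.

*Consistency.* In round $j$ we have

$$Z_j=Y-H\sum_{l=1}^jv_lv_l^TZ_j .$$

Among $v_1,\dots,v_j$, only $v_j$ is nonzero on block $j$, where it equals $-z_j$. Since $H$ is diagonal, $a_j^TY=0$ and $a_j^THz_j=0$, we get $a_j^TZ_j=0$.

For $l>j$, both $a_l$ and $z_l$ are orthogonal to the columns of $Z_j$ by construction. Hence $v_l^TZ_j=0$ for all $l>j$, and $AZ_j=A_jZ_j$. All the answers are therefore correct for $A$.

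*The solution.* Let $x^*=\sum_{j=0}^T\xi_je_{i_j}$. Then $v_j^Tx^*=\varphi_j$, and

$$\nabla f_0(x^*)=\epsilon x^*+\sum_{j=1}^T\varphi_jv_j-b .$$

By the recurrences, component $i_j$ of this vector equals $-1$ for every $j=0,\dots,T$. Any other component in block $j$ has modulus at most $(\varphi_j+\varphi_{j+1})\eta\le1/2$. The remaining components vanish. So $x^*$ is the solution, and (i) and (ii) hold.

Finally, the blocks are disjoint, so $\sum_j(v_j^Tx)^2\le16\|x\|^2$. The spectrum of $A$ thus lies in $[\epsilon,\epsilon+16]$. □

**Remark 5.1.** Take $r=s^2$ and $n=260s^6$, with $s$ large. On the problems just constructed, $\chi$ is polynomial in $s$. By Corollary 4.1, Algorithm 1 with $\delta=1/2$ solves them in $O(s\log^3s\,\log\log s)$ rounds, while every deterministic method needs $s-1$ in the worst case.

## 6. Conclusions

The optimal zero components of a convex ℓ₁-regularized problem can be identified in a number of iterations that depends only on the number of nearly active components, on their margin, and logarithmically on the dimension. No steplength selection gives the proximal gradient scheme this property. It is obtained by replacing the reduced Hessian with the weighted Schur complement (12). For a constant margin and polynomially large dimension, the number of linear systems is optimal up to logarithms among deterministic methods of the form (15).

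The analysis assumes that the subproblems are solved exactly. We have not optimized the constants or tested the method numerically. It remains open whether the polynomial dependence on $1/\delta$ can be made logarithmic for iterations of comparable cost, and whether randomization can beat the factor $s$.

## Appendix A. Proofs of Lemma 2.1 and Lemma 5.1

*Proof of Lemma 2.1.* For each $t$, fix a solution $x$ of $(P_t)$ and let $\rho(t)=\|u(x)\|_q$. Let $x,x'$ be the solutions for $0\le t<t'$, with vectors $u,u'$. By (5), (6) and the monotonicity of $\partial|\cdot|$,

$$\frac\lambda L\|u-u'\|^2\le\langle tu-t'u',\,u'-u\rangle_q\le\big(t'\rho(t')-t\rho(t)\big)\big(\rho(t)-\rho(t')\big). \tag{A.1}$$

The last product is thus nonnegative. It follows that $\rho(t)$ is nonincreasing and $t\rho(t)$ is nondecreasing.

If $\rho(0)\le1-2\theta$, the value $t=0$ is admissible. So assume that $\rho(0)>1-2\theta$.

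Take $t=0$ in the first inequality of (A.1) and use $\|\cdot\|_q^2\le2\|\cdot\|^2$. This gives $\|u-u'\|_q\le2Lt'\rho(t')/\lambda$. Hence, for $t_0=\theta\lambda/(2L)$,

$$\rho(t_0)\ge\frac{\rho(0)}{1+\theta}>\frac{1-2\theta}{1+\theta}\ge1-3\theta .$$

Next, let $\Delta=f_0(0)-\inf f_0$. Comparing the solution of $(P_t)$ with the origin gives $\lambda t\rho(t)^2/2\le\Delta$. So $\rho(t)\le1/\sqrt2<1-2\theta$ for all positive $t\ge4\Delta/\lambda$.

Put $t_l=t_0(1+\theta)^l$, and let $l\ge0$ be the first index with $\rho(t_l)\le1-2\theta$. If $l=0$, this value is admissible by the bound on $\rho(t_0)$. If $l>0$, it is admissible because

$$\rho(t_l)\ge\rho(t_{l-1})/(1+\theta)>1-3\theta .$$

We have $l=O(\theta^{-1}\log(\chi/\theta))$. Since $\rho$ is monotone, doubling followed by bisection finds $l$ with $O(\log(2+l))$ evaluations. □

*Proof of Lemma 5.1.* Split the coordinates into two sets $\mathcal L$ and $\mathcal H$ of size $\ell$, so that no diagonal entry of $H$ on $\mathcal L$ exceeds one on $\mathcal H$.

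Let $P$ be the orthogonal projector of $\mathbb R^{\mathcal L}$ onto the restriction of $U$. Its trace is at most $d$, so $P_{ii}\le d/\ell$ for some $i\in\mathcal L$. Put $w=(e_i-Pe_i)/(1-P_{ii})$, extended by zero. Then $w\in U^\perp$, $w_i=1$, and

$$\|w-e_i\|^2=\frac{P_{ii}}{1-P_{ii}}\le\frac d{\ell-d}\le\eta^2 .$$

In particular $\|w\|^2\le2$.

Let $y$ be a vertex of the polytope of vectors in $U^\perp$ that are supported on $\mathcal H$ and satisfy $\|y\|_\infty\le\eta$. At least $\ell-d$ of its components have modulus $\eta$, so $\|y\|^2\ge2$. Scale $y$ down until $\|y\|=\|w\|$. The choice of $\mathcal L$ and $\mathcal H$ then gives $y^THy\ge w^THw$. Scale $y$ down further, if necessary, until equality holds.

Set $a=w+y$ and $z=w-y$. The vectors $w$ and $y$ have disjoint supports, so the bounds on the components and norms hold. Finally, $a^THz=w^THw-y^THy=0$. □
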